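# A Less Agile Follower Can Hold a Three-Dimensional Flexible Formation: The Sharp Acceleration Ratio √3/2 for Point-Mass UAVs

Claude

*Autonomous unpublished manuscript*

*Abstract—* In a flexible formation, a follower keeps a fixed range from a leader but may occupy any point of the hemisphere behind it. We ask how much agility this freedom saves against a non-cooperative leader. Both vehicles are point masses, and the leader flies any three-dimensional path at constant speed with turn radius at least $R$. The follower chooses its initial state and has no preview of the leader's maneuver. Agility is measured by the peak norm of the acceleration. We prove that the follower needs at least $\sqrt3/2$ of the leader's agility at every range, and that this fraction suffices exactly at the range $R/\sqrt{12}$. An optimal law sets the follower's velocity midway between the leader's velocity and the pure-pursuit velocity. At range $kR$, the least fraction equals $\sqrt{1+4k^2}-k$ for $1/4\le k\le 3/8$ and is at least one for $k\ge 2/3$. As $k\to0$, it equals $1-c_*k+O(k^2)$, where a scalar boundary value problem determines $c_*\in(0.64,0.73)$. In contrast, for $k<1$, a follower that starts in level flight and holds its elevation and azimuth bearing angles exactly fixed needs more agility than the leader.

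## I. Introduction

Holding a slot that is rigidly attached to a maneuvering leader is demanding, because each change in the leader's turn rate swings the slot. Flexible formations replace the slot by a set of admissible positions, such as a semicircle [2] or a ring [3]. Ranjan, Sinha, and Cao [1] enlarged this set to the hemisphere behind the leader. They designed an integrated guidance and control law for their fixed elevation-azimuth maneuver (FEAM), which regulates the range and the follower's two bearing angles. One of their motivations is that a flexible follower can maneuver less, and in their simulations it does fly inside the leader's loiter circle.

A saving in a steady turn does not show that a weaker aircraft could do the job, since the leader may reverse or roll its turn without warning. We therefore ask: *can a follower with less acceleration capability than the leader stay on the hemisphere against every maneuver, and how much less is enough?*

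The closest earlier works constrain other quantities. The authors in [4] studied planar unicycles at a fixed distance and a fixed bearing, and obtained feasibility conditions under speed and curvature bounds. Pure pursuit at fixed range is the trailer-like motion used in [5]. Tracking at a fixed distance was treated as a game in [6], [7], with bounds on velocities. The surveillance game in [8] has a pursuer that turns instantaneously. For planar point capture from all initial states, Cockayne [9] showed that a constant-speed pursuer must be faster than the evader and have at least its lateral acceleration. We are not aware of an earlier determination of the acceleration needed to hold a range.

Let $k$ be the range divided by the leader's minimum turn radius. For the point-mass model of Section II, our contributions are as follows.

- Every causal follower needs at least the fraction $\min\{1,\sqrt{1+4k^2}-k\}$ of the leader's acceleration bound (Theorem 1).
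- An explicit memoryless law attains the smallest value of this bound, $\sqrt3/2$, against all three-dimensional maneuvers (Theorem 2). Related laws attain the bound for all $k\in[1/4,3/8]$ (Theorem 3).
- For close formations, we determine the optimal saving to first order in $k$ (Theorem 4).
- For $k<1$ and a level start, exact FEAM needs more acceleration than the leader in the worst case, whichever bearing angles in $(-\pi/2,\pi/2)$ are chosen (Proposition 1).

## II. Problem Formulation

### A. Leader-Follower Relative Kinematics

The leader has constant speed $V_l$ and lateral acceleration at most $V_l^2/R$. We choose units so that $V_l=R=1$. A *maneuver* is then a trajectory on $[0,\infty)$, from a given initial position and velocity, such that

$$\dot{\mathbf p}_l=\mathbf T,\qquad \dot{\mathbf T}=\mathbf A,\qquad \|\mathbf T\|=1,\qquad \|\mathbf A\|\le1, \tag{1}$$

where $\mathbf A$ is measurable. The follower has position $\mathbf p_f$, locally Lipschitz velocity $\mathbf v_f$, and acceleration $\mathbf a_f$. Relations involving derivatives of Lipschitz functions hold almost everywhere.

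At the desired range $k=r_d/R>0$, we write $\mathbf p_l-\mathbf p_f=k\mathbf e$, where $\mathbf e$ is the unit line-of-sight (LOS) vector. Since $\mathbf e\cdot\ddot{\mathbf e}=-\|\dot{\mathbf e}\|^2$, we have

$$\mathbf v_f=\mathbf T-k\dot{\mathbf e},\qquad \mathbf a_f=\mathbf A-k\ddot{\mathbf e},\qquad \mathbf e\cdot\mathbf a_f=\mathbf e\cdot\mathbf A+k\|\dot{\mathbf e}\|^2. \tag{2}$$

As in [1], $\sigma_l$ and $\sigma_f$ are the angles between the LOS and the two velocities. We put

$$x=\cos\sigma_l=\mathbf T\cdot\mathbf e,\qquad s=\sin\sigma_l\ge0 .$$

The follower is behind the leader when $x>0$.

### B. The Control Objective

*Definition 1* A *strategy* assigns a follower trajectory to each maneuver. It must be causal: if two maneuvers agree on $[0,t]$, so do the assigned positions and velocities. A strategy *holds the formation* if the range equals $k$ and $x>0$ for all maneuvers and all times. Its *cost* is the supremum of $\operatorname{ess\,sup}_t\|\mathbf a_f(t)\|$ over all maneuvers.

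This is the usual nonanticipative strategy of differential games. It includes the choice of the follower's initial state.

*Definition 2* The *agility ratio* $a^*(k)$ is the infimum of the cost over all strategies that hold the formation.

Our objective is to determine $a^*(k)$, and above all its minimum over $k$. The answer involves the function

$$\alpha(k)=\sqrt{1+4k^2}-k .$$

Its unique minimum is $\alpha(1/\sqrt{12})=\sqrt3/2$, and $\alpha(k)<1$ exactly when $k<2/3$.

*Remark 1* The cost weighs longitudinal and lateral acceleration equally. Our lower bounds therefore apply to any airframe and controller whose net acceleration obeys the given norm bound. Our upper bounds are statements at the guidance level. They do not account for separate thrust, lift, or roll-rate limits.

## III. Main Results

We first derive a lower bound and then design guidance laws that attain it. Close formations and fixed bearing angles are treated afterwards.

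### A. A Lower Bound for Every Causal Follower

A sustained turn favors a follower that sits far inside the turn. The next lemma limits how far it can go, because the leader may turn away at any moment.

**LEMMA 1** *If a strategy of cost $a$ always keeps the range equal to $k$, then for every maneuver and at every time,*

$$s+k\|\dot{\mathbf e}\|^2\le a. \tag{3}$$

*Proof:* Fix a maneuver and a time $t_0$. Choose a unit vector $\mathbf N\perp\mathbf T(t_0)$ with $\mathbf N\cdot\mathbf e(t_0)=s(t_0)$. After $t_0$, replace the maneuver by the unit circle with initial acceleration $\mathbf N$. By causality, $\mathbf e(t_0)$ and $\dot{\mathbf e}(t_0)$ are unchanged. On the circle, $\mathbf e\cdot\mathbf A+k\|\dot{\mathbf e}\|^2$ is continuous in time, and by (2) it is at most $a$. Letting $t\downarrow t_0$ gives (3). ∎

Now let the leader fly a unit circle. In suitable axes, $\mathbf T=(\cos t,\sin t,0)$ and $\mathbf A=\mathbf N=(-\sin t,\cos t,0)$. Write

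$$\mathbf e=x\mathbf T-y\mathbf N+z\,\mathbf T\times\mathbf N,\qquad Z=\mathbf N\cdot\dot{\mathbf e}+x .$$

Then $s^2=y^2+z^2$, and differentiation gives

$$\dot y=2x-Z,\qquad \dot Z=\mathbf N\cdot\ddot{\mathbf e}-y. \tag{4}$$

For a strategy of finite cost, $Z$ is bounded by (3).

**THEOREM 1** *If a strategy holds the formation with cost $a\le1$, then $a\ge\alpha(k)$. Hence*

$$a^*(k)\ge\min\{1,\alpha(k)\}\ge\sqrt3/2\qquad\text{for all }k>0,$$

*and for $k>2/3$ even a follower as agile as the leader cannot hold the formation.*

*Proof:* Let the leader fly the circle above, and put $m=k\|\dot{\mathbf e}\|^2$ and $\rho=\sqrt{1-z^2}$. Since $x\ne0$, we have $\rho>0$, so $\mathbf e$ has a continuously differentiable azimuth $\phi$. Since $x=\rho\cos(\phi-t)$ never vanishes, $\phi-t$ is bounded.

We first control the follower's motion out of the plane of the turn. By Lemma 1, $s+m\le1$, so

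$$\rho^2-2m(s+y)=1-(s+m)^2+(y-m)^2\ge0 .$$

Multiplying by $s-y\ge0$ gives $2mz^2\le\rho^2(s-y)$. Together with $\|\dot{\mathbf e}\|^2\ge\rho^2\dot\phi^2$, this yields

$$k(2\dot\phi-1)\le k\dot\phi^2\le\frac m{\rho^2}=m+\frac{mz^2}{\rho^2}\le m+\frac{s-y}2. \tag{5}$$

Next, $k^2\|\ddot{\mathbf e}\|^2\ge k^2(\mathbf e\cdot\ddot{\mathbf e})^2=m^2\ge2km-k^2$. By (2) and (4),

$$a^2\ge\|\mathbf N-k\ddot{\mathbf e}\|^2\ge1-2k(\dot Z+y)+2km-k^2 .$$

Adding $2ka\ge2k(s+m)$ and using (5), we obtain

$$\begin{aligned}a^2+2ka&\ge1-k^2-2k\dot Z+4k\Big(m+\frac{s-y}2\Big)\\&\ge1-k^2-2k\dot Z+4k^2(2\dot\phi-1).\end{aligned}$$

The long-time averages of $\dot Z$ and $\dot\phi$ are $0$ and $1$. Hence $a^2+2ka\ge1+3k^2$, which means $a\ge\alpha(k)$. ∎

*Remark 2* If $a<1$, then (3) already forces $x\neq0$. The bound $a\ge\min\{1,\alpha(k)\}$ thus holds even if the follower may use the whole sphere.

*Remark 3* The bound survives a small range tolerance. If $a<\min\{1,\alpha(k)\}$, there is $\varepsilon>0$ such that no strategy of cost at most $a$ always keeps the range within $\varepsilon$ of $k$. Indeed, for each maneuver, the follower trajectories that meet both bounds form a compact set in $C^1_{\rm loc}$, by the Arzelà–Ascoli theorem. Causality is a closed condition in the product of these sets. By Tychonoff's theorem, the successful strategies form compact sets, nested in $\varepsilon$. If all were nonempty, a member of their intersection would contradict Remark 2.

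### B. Design of the Optimal Guidance Law

We schedule the LOS rate on the leader's bearing angle. A *schedule* is a Lipschitz function $\omega:[0,\bar s]\to[0,1]$, of class $C^1$ outside a finite set, with $0<\bar s<1$, $\omega(0)=0$, and $\omega(\bar s)=1$. The associated law is

$$\dot{\mathbf e}=\omega(s)\mathbf n,\qquad \mathbf v_f=\mathbf T-k\omega(s)\mathbf n,\qquad \mathbf n=\frac{\mathbf T-x\mathbf e}{s}, \tag{6}$$

with $\omega\mathbf n=\mathbf 0$ when $s=0$. The follower starts at any point with $x>0$ and $s\le\bar s$, for instance directly behind the leader. Its initial velocity is given by (6).

**LEMMA 2** *The law (6) is a strategy that holds the formation and keeps $s\le\bar s$. Its squared cost is at most the supremum of*

$$G(s,u)=(k\omega^2-us)^2+(1-s^2)\big(u-k\omega'(u-\omega)\big)^2+(1-u^2)\Big(1-\frac{k\omega}s\Big)^2 \tag{7}$$

*over $|u|\le1$ and the points $s\in(0,\bar s)$ near which $\omega$ is $C^1$.*

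*Proof:* Extend $\omega$ by $1$ for $s>\bar s$. The right side of (6) is Lipschitz in $(\mathbf e,\mathbf T)$. Hence the solution is unique and causal, and $\mathbf v_f$ is Lipschitz.

For $0<s<1$, let $\mathbf b=\mathbf e\times\mathbf n$. Since $\mathbf A$ is orthogonal to $\mathbf T=x\mathbf e+s\mathbf n$,

$$\mathbf A=u(x\mathbf n-s\mathbf e)+w\mathbf b,\qquad u^2+w^2\le1. \tag{8}$$

It follows that $\dot x=s(\omega-u)$ and $\dot s=x(u-\omega)$. As $\dot x\ge0$ when $s\ge\bar s$, the condition $x\ge\sqrt{1-\bar s^2}$ persists.

Differentiating $\mathbf n\cdot\mathbf e=0$ and $s\mathbf n=\mathbf T-x\mathbf e$ gives $\dot{\mathbf n}=-\omega\mathbf e+(w/s)\mathbf b$. Thus

$$\ddot{\mathbf e}=-\omega^2\mathbf e+x\omega'(u-\omega)\mathbf n+\frac{\omega w}s\mathbf b. \tag{9}$$

The vector $\mathbf A-k\ddot{\mathbf e}$ is affine in $(u,w)$. Its squared norm is therefore largest on $u^2+w^2=1$, where it equals (7).

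At almost every time at which $s$ takes one of the finitely many exceptional positive values, $\dot s=0$ and so $u=\omega$. Then (9) holds with any limit value of $\omega'$, and the bound follows by continuity. Finally, on the set of times where $s=0$, we have $\mathbf e=\mathbf T$ and $\dot{\mathbf e}=\mathbf 0$. Almost everywhere on that set, $\mathbf A=\ddot{\mathbf e}=\mathbf 0$. ∎

On an interval where $k\omega=\lambda s$ for a constant $\lambda$, (7) reduces to

$$G=(1-\lambda)^2+2\lambda(1-\lambda)u\omega+\lambda^2\omega^2+\lambda(2-\lambda)s^2(u^2-2u\omega). \tag{10}$$

The value $\lambda=0$ copies the leader's velocity, and $\lambda=1$ is pure pursuit. The value halfway between them gives the optimum.

**THEOREM 2** *Let $k=1/\sqrt{12}$, and let the follower start behind the leader with $\sin\sigma_l\le1/\sqrt3$. The midpoint law*

$$\mathbf v_f=\tfrac12\big(\mathbf T+(\mathbf T\cdot\mathbf e)\mathbf e\big) \tag{11}$$

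*holds the formation. For every maneuver, it satisfies*

$$\|\mathbf a_f\|\le\frac{\sqrt3}2,\qquad \frac{\sqrt3}2\le\|\mathbf v_f\|\le1,\qquad \sin\sigma_l\le\frac1{\sqrt3},\qquad \sin\sigma_f\le\frac13 .$$

*Consequently, $\min_{k>0}a^*(k)=\sqrt3/2$, and the minimum is attained only at $k=1/\sqrt{12}$.*

*Proof:* The law (11) is (6) with $\omega=\sqrt3\,s$ and $\bar s=1/\sqrt3$. Setting $\lambda=1/2$ in (10), we obtain

$$4G=1+\omega^2+u^2\omega^2+2u\omega(1-\omega^2).$$

This is largest at $u=1$, where it equals $3-2(1-\omega)^2(1+\omega)\le3$. Lemma 2 gives the bounds on $\mathbf a_f$ and $\sigma_l$. The other two bounds follow from $\mathbf v_f=x\mathbf e+\frac12s\mathbf n$ and $s^2\le1/3$. The last assertion follows from Theorem 1. ∎

*Remark 4* Under (11), $\tan\sigma_f=\frac12\tan\sigma_l$, so the follower's bearing angle varies with the leader's. Equivalently, the range rate is zero and the component of $\mathbf v_f$ across the LOS equals $k\dot{\mathbf e}$. This form involves only the follower's own velocity and relative measurements.

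*Remark 5* With any margin $a>\sqrt3/2$, the leader's acceleration need not be measured. Let $\mathbf S$ be $\mathbf v_f$ minus the right side of (11), and apply the standard unit-vector sliding control $\mathbf a_f=-a\mathbf S/\|\mathbf S\|$. Near the compact invariant set of Theorem 2, the commanded velocity changes at a rate smaller than $a$, by continuity. Hence Filippov solutions that start on this set keep $\mathbf S=\mathbf 0$.

The lower bound is also exact on an interval of ranges.

**THEOREM 3** *For $1/4\le k\le3/8$, we have $a^*(k)=\sqrt{1+4k^2}-k$. With $\bar s=\sqrt{1+4k^2}-2k$ and $d=k-\bar s/2$, an optimal schedule is*

$$k\omega(s)=\begin{cases}\max\{s/3,\ s/2+d\},&d<0,\\ \min\{s,\ s/2+d\},&d\ge0.\end{cases}$$

*Proof:* We have $1-\bar s^2=4k\bar s$ and $\alpha=\bar s+k$. On the stated interval, $\bar s\ge1/2$ and $-1/16<d\le1/8$, and $d<0$ exactly when $k<1/\sqrt{12}$. The corner of the schedule, at $6|d|$ or $2d$, lies below $\bar s$, so $\omega(\bar s)=1$. By Theorem 1 and Lemma 2, it suffices to show $G\le\alpha^2$. Recall that $\alpha^2\ge3/4$.

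*Below the corner.* If $d\ge0$, then $\lambda=1$, $s\le1/4$, and $\omega\le2-\bar s/k\le2/3$. By (10), $G\le\frac49+\frac7{48}<\frac34$.

If $d<0$, then $\lambda=1/3$ and $s=3k\omega\le\omega\le2|d|/k\le1/2$. Here $G$ is convex in $u$, and

$$G(s,\pm1)=\Big(\frac{2\pm\omega}3\Big)^2+\frac59s^2(1\mp2\omega).$$

Since $\omega^2(1-2\omega)\le1/27$, these two values are at most $\frac{25}{36}+\frac5{243}$ and $\frac{13}{18}$. Both are below $3/4$.

*Above the corner.* Put $\epsilon=1-\omega$ and $h=k\omega/s$. Then $k\omega'=1/2$ and $s=\bar s-2k\epsilon$, so that

$$s-k\omega^2=\bar s-k-k\epsilon^2,\qquad 1-s^2=4k\bar s(1+\epsilon)-4k^2\epsilon^2 .$$

Substitution in (7) gives

$$\alpha^2-G(s,1)=k\epsilon^2\big[(3-\epsilon)\bar s+2k+2s\big]\ge0. \tag{12}$$

Write $G=G_0+G_1u+G_2u^2$, where

$$\begin{aligned}G_0&=\omega^2\Big(h^2s^2+\frac{1-s^2}4\Big)+(1-h)^2,\\ G_1&=\frac\omega2(1-s^2-4k\omega s),\qquad G_2=\frac{1+3s^2}4-(1-h)^2 .\end{aligned}$$

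We have $G_1\ge0$, because $s\le\bar s$ and $\omega\le1$. Wherever $G_2\ge0$, the maximum is at $u=1$ and (12) applies. This covers the case $d\ge0$, where $1/2\le h\le1$. It also covers $d<0$ with $s\ge1/2$, where $3/8\le h\le1/2$.

It remains to treat $d<0$, $s<1/2$, and $G_2<0$. Here $G\le G_0+G_1$, $1/3\le h\le1/2$, and $\omega=hs/k\le4hs$. Hence $G_0\le h^2+(1-h)^2$. Maximizing over $s$ and then using $(1+4h)^3\ge108h^2$, we also get

$$G_1\le2hs\big(1-(1+4h)s^2\big)\le\frac{4h}{3\sqrt{3(1+4h)}}\le\frac{2(1+4h)}{27}.$$

The sum of the two bounds is convex in $h$. Its values at $h=1/3$ and $h=1/2$ are $59/81$ and $13/18$, both below $3/4$. ∎

### C. Close Formations

For small $k$, the limiting maneuver is the entry into a turn from straight flight. It leads to the boundary value problem

$$(1-s^2)(1-\omega)\,\omega'=c-s\omega^2,\qquad \omega(0)=0,\quad\omega(c)=1, \tag{13}$$

in which $c$ is unknown.

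**LEMMA 3** *For some $c\in(0,1)$, problem (13) has a strictly increasing solution, continuous on $[0,c]$ and $C^1$ on $[0,c)$. For any such solution, $0.64<c<0.73$, and $P=(1-s^2)\omega'$ satisfies*

$$c\le P\le c+\omega,\qquad s(P+c)\le2\omega\qquad(0\le s<c). \tag{14}$$

*In particular, $\omega$ is a schedule with $\bar s=c$.*

*Proof:* *Existence.* We use a shooting argument. For $c\in(0,1)$, follow the orbit from the origin of

$$\dot s=\sqrt{1-s^2}\,(1-\omega),\qquad \dot\omega=\frac{c-s\omega^2}{\sqrt{1-s^2}}. \tag{15}$$

Both variables increase in the box $[0,c)\times[0,1)$. The orbit either crosses the side $s=c$ transversally, crosses the top $\omega=1$ transversally, or tends to the equilibrium $(c,1)$. The first two cases are open in $c$. Inside the box,

$$\omega-\frac{\omega^2}2=\int_0^s\frac{c-\tau\,\omega(\tau)^2}{1-\tau^2}\,d\tau. \tag{16}$$

The integral is at most $c\operatorname{artanh}c$. For $c\le0.64$ this is below $1/2$, so the first case occurs. If $s$ approaches $c$, the limit of the integral is at least $\int_0^c(c-\tau)/(1-\tau^2)\,d\tau$. This tends to $\ln2>1/2$ as $c\to1$, so the second case occurs for $c$ near $1$. By connectedness, the third case occurs for some $c$, and every such $c$ exceeds $0.64$.

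*Bounds on $P$ and $c$.* By (13), $P=(c-s\omega^2)/(1-\omega)\ge c$. Put $D=\omega(1-s)-(1-c)$. Then

$$(1-\omega)(P-c-\omega)=\omega D,\qquad D'=\frac P{1+s}-\omega .$$

Where $D>0$, we have $P>c+\omega\ge\omega(1+s)$, and so $D'>0$. Since $D(c)=0$, it follows that $D\le0$ throughout. Thus $P\le c+\omega$.

Inserting $\omega(\tau)\le(1-c)/(1-\tau)$ in (16) at $s=c$ and integrating gives $(1+c)^2\operatorname{artanh}c-c\le2$. The left side increases with $c$ and exceeds $2$ at $0.73$. Hence $c<0.73$.

*The last inequality.* Let

$$H=(1-\omega)\big[2\omega-s(P+c)\big]=s^2\omega^2+2\omega(1-\omega)-cs(2-\omega).$$

From (16), $\omega=cs+\frac{c^2}2s^2+(\frac c3+\frac{c^3}2)s^3+O(s^4)$. Hence $H=(\frac{2c}3-\frac{c^3}2)s^3+O(s^4)$, which is positive for small $s>0$. It suffices to show that $H'>0$ at every zero of $H$ in $(0,c)$, for then there is no first zero.

At such a zero, we eliminate $c$ by $H=0$ and $\omega'$ by (13) to obtain

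$$H'=\frac{\omega J}{s(1-s^2)(2-\omega)^2},$$

$$J=2\omega^3-6\omega^2+s^2\big(8-8\omega+12\omega^2-3\omega^3-4\omega s^2\big).$$

Since $s<3/4$, the expression in parentheses is at least $8-\frac{41}4\omega+12\omega^2-3\omega^3>0$. Moreover, $2\omega/s=P+c\le\frac32+\omega$, so $s\ge4\omega/(3+2\omega)$. With $\xi=\omega-\frac34\le\frac14$, we conclude that

$$\begin{aligned}\frac{(3+2\omega)^2}{\omega^2}J&\ge74-218\omega+192\omega^2-40\omega^3\\&=\tfrac{13}8+\tfrac52\xi+(102-40\xi)\xi^2\ge\tfrac{13}8+\tfrac52\xi+92\xi^2>0 .\end{aligned}$$

∎

**THEOREM 4** *Let $c_*$ be a value of $c$ given by Lemma 3. There is an absolute constant $C$ such that, for all $k>0$,*

$$1-c_*k\le a^*(k)\le\sqrt{1-2c_*k+Ck^2}.$$

*In particular, $c_*$ is unique and $a^*(k)=1-c_*k+O(k^2)$ as $k\to0$.*

*Proof:* *Upper bound.* Use the solution of (13) as the schedule. For $u^2+w^2=1$, equations (8), (9), and (13) give

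$$\mathbf A\cdot\ddot{\mathbf e}-c_*=(1-u)\Big[(1+u)\frac\omega s-uP-c_*\Big].$$

The bracket is affine in $u$, and by (14) it is nonnegative at $u=\pm1$. Hence $\mathbf A\cdot\ddot{\mathbf e}\ge c_*$. By (9), $\|\ddot{\mathbf e}\|^2\le C$ for a constant $C$ independent of $k$. Thus $G\le1-2c_*k+Ck^2$, and Lemma 2 applies.

*Lower bound.* Suppose that a strategy holds the formation with cost $a=1-ck$, where $c>c_*$. During any unit circular turn, $\mathbf N\cdot\mathbf a_f\le a$. By (2)–(4),

$$\dot y\le2\sqrt{1-y^2}-Z,\qquad \dot Z\ge c-y,\qquad |y|\le a<1. \tag{17}$$

We next choose when the turn begins. In response to straight flight, $s$ is Lipschitz and nonnegative. Hence there are times $t_j>0$ at which $\dot s$ exists and $\dot s(t_j)\ge-1/j$. In the $j$th maneuver, the leader flies straight until $t_j$ and then circles with initial normal $\mathbf N=(\mathbf e-x\mathbf T)/s$. If $s(t_j)=0$, differentiability forces $\dot{\mathbf e}(t_j)=\mathbf 0$, and we take any normal. In both cases, the turn starts with

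$$y=-s,\qquad Z=\sqrt{1-s^2}+\dot s .$$

Measured from the start of the turn, these functions $(y,Z)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded solution of (17). Its initial values satisfy $y=-\sin\theta$ and $Z\ge\cos\theta$ for some $\theta\in[0,\pi/2)$. We label its initial time $t=-\theta$.

Let $(s_*,\omega_*)$ be the orbit of (15) for $c_*$, and define

$$(\bar y,\bar Z)=\begin{cases}(\sin t,\ \cos t),&-\theta\le t\le0,\\ \big(s_*,\ (1+\omega_*)\sqrt{1-s_*^2}\big),&t\ge0.\end{cases}$$

This pair is continuous, and differentiation shows that

$$\dot{\bar y}=2\sqrt{1-\bar y^2}-\bar Z,\qquad \dot{\bar Z}\le c_*-\bar y .$$

We now apply the standard comparison argument for cooperative systems. The function $E=(y-\bar y)_++(\bar Z-Z)_+$ vanishes initially. Both $y$ and $\bar y$ stay in a compact subinterval of $(-1,1)$, on which $2\sqrt{1-y^2}$ has a Lipschitz constant $\Lambda$. By (17), $\dot E\le(\Lambda+1)E$, and therefore $E\equiv0$.

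It follows that $y\le\bar y\le c_*$. Then $\dot Z\ge c-c_*>0$ for all time, which contradicts the boundedness of $Z$. ∎

*Remark 6* Since $\alpha(k)=1-k+O(k^2)$ and $c_*<1$, the formula of Theorem 3 does not extend to small $k$.

### D. The Cost of Fixed Bearing Angles

Let $(\gamma_f,\chi_f)$ be the follower's flight path and heading angles, and let $(\gamma_L,\chi_L)$ be the elevation and azimuth of the LOS. Besides the range, FEAM [1] fixes $\sigma^\gamma=\gamma_f-\gamma_L$ and $\sigma^\chi=\chi_f-\chi_L$.

**PROPOSITION 1** *Let $0<k<1$ and $|\sigma^\gamma|,|\sigma^\chi|<\pi/2$, and put $L=k\cos\sigma^\gamma\cos\sigma^\chi$. Suppose that both vehicles start with the same level velocity. A strategy that maintains FEAM exactly for all level maneuvers has cost at least*

$$\sqrt{\sec^2\sigma^\chi+3L^2}>1 .$$

*Proof:* By reflection, assume $\sigma^\chi\ge0$. Let $V_f=\|\mathbf v_f\|$. For a level leader, the vertical part of (2) reads $k\cos\gamma_L\,\dot\gamma_f=-V_f\sin\gamma_f$, so $\gamma_f\equiv0$. Let $\chi_l$ be the leader's heading and $\psi=\chi_l-\chi_f$. The horizontal part gives

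$$L\dot\chi_f=\sin\psi,\qquad V_f=\cos\psi-\tan\sigma^\chi\sin\psi .$$

Let the leader turn with $\dot\chi_l=1$. Then $\psi$ increases to $\arcsin L$ and $\dot\chi_f\to1$. Now let the leader reverse to $\dot\chi_l=-1$ at a time $t_0$. As $t_0\to\infty$, the value of $\dot\psi$ just after the reversal tends to $-2$. The corresponding value of $\|\mathbf a_f\|^2=\dot V_f^2+V_f^2\dot\chi_f^2$ tends to

$$\sec^2\sigma^\chi+3\big(L+\tan\sigma^\chi\sqrt{1-L^2}\big)^2\ge\sec^2\sigma^\chi+3L^2 .$$

∎

## IV. Numerical Illustration

Table I evaluates the formulas proved above; no simulation is involved. Its last column is the lower bound of Proposition 1 for pure pursuit, that is, for FEAM with zero bearing angles.

TABLE I: Worst-case follower acceleration as a fraction of the leader's bound.

| $k=r_d/R$ | Optimal law | Pure pursuit (at least) |
|---|---|---|
| $1/4$ | 0.868 | 1.089 |
| $1/\sqrt{12}$ | 0.866 | 1.118 |
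| $3/8$ | 0.875 | 1.192 |

The simulations in [1] use $V_l=25$ m/s and $r_d=50$ m. This range is optimal for a leader with $R\approx173$ m, whose acceleration bound is $3.61$ m/s². Against any maneuver of such a leader, the midpoint law uses at most $3.125$ m/s². The follower's speed stays between $21.6$ and $25$ m/s, and the leader stays within $19.5^\circ$ of the follower's velocity. Pure pursuit needs at least $4.03$ m/s².

The midpoint law uses its full budget in two situations. In a sustained turn, the follower approaches a circle of radius $(\sqrt3/2)R$, and all of its acceleration is centripetal. If the leader then reverses, the follower needs the same magnitude, now directed along the LOS. The balance between these two demands produces the constant $\sqrt3/2$.

## V. Conclusions

For point masses with norm-bounded acceleration and a constant-speed leader, the freedom to move on the rear hemisphere lets a strictly less agile follower hold formation against every maneuver. The smallest possible acceleration ratio is $\sqrt3/2$, and a memoryless law attains it at the range $R/\sqrt{12}$. We also determined the ratio exactly for $1/4\le k\le3/8$ and to first order as $k\to0$. At other ranges we have obtained only bounds. The remaining values of $a^*(k)$, and the corresponding problem with separate thrust and lift limits for the six-degree-of-freedom model of [1], are left open.
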